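# Exact Re-optimization after Small Changes to Random Costs in Binary Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A program with $n$ binary variables is solved in advance for an estimated cost vector $c^*$, and must later be solved for the true cost $c^*+\Delta$ without calling a solver. We allow any feasible region. We assume that each $c_i^*$ is random, with density at most $\phi_i$ given the other coefficients, and that $\Delta$ does not depend on $c^*$. Let $\kappa=\sum_i\phi_i|\Delta_i|$. We prove that, except with probability at most $\kappa^t/t!$, the new optimum is optimal for the *old* cost once fewer than $t$ variables are fixed. For constant $\kappa$ and constant failure probability, a precomputed table of polynomial size therefore contains the new optimum, and a randomized search finds it in $n\,\mathrm{polylog}\,n$ time. A second algorithm, polynomial in the table size and never wrong, certifies the optimum with probability $1-\varepsilon$ from a table with $O(\kappa+\log(1/\varepsilon))$ fixed variables. For constant $\varepsilon\le1/3$ and $2\le\kappa\le n/4$, the table size $(n/\kappa)^{O(\kappa)}$ is optimal, up to the constant in the exponent, among all data structures that handle arbitrary feasible regions.

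*Key words:* Re-optimization, stability region, smoothed analysis, binary integer programming.

## 1 Introduction

Many integer programs are solved twice: first with estimated data, when time is plentiful, and then with the true data, when it is not. Kılınç-Karzan, Toriello, Ahmed, Nemhauser and Savelsbergh [9] studied this situation when the uncertain data are the costs of $n$ binary variables. They asked what should be computed in advance so that one can later tell whether the old optimum $x^*$ is still optimal, and replace it if it is not.

Their method solves the $n$ problems in which one variable is forced away from its value in $x^*$. This gives a short list of solutions, together with inner and outer approximations of the *stability region*, the set of costs for which $x^*$ is optimal. In their experiments the list often contained the new optimum. However, the list comes with no guarantee, and costs between the two approximations remain undecided.

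In the worst case, exact answers require exponential storage. We show that this changes when the estimate $c^*$ is random, as in smoothed analysis [2,16]. Suppose $c_i^*$ has density at most $\phi_i$ given the other coefficients. Let the change $\Delta$ be unknown in advance but independent of $c^*$, and put $\kappa=\sum_i\phi_i|\Delta_i|$. The *table of order $s$* holds the optimum for $c^*$ under every way of fixing at most $s$ variables. Our results are the following.

1. The table of order $t-1$ misses the new optimum with probability at most $\kappa^t/t!$, for every $n$ and every feasible region (Theorem 3.2). In particular, the list of [9] fails with probability at most $\kappa^2/2$.
2. A table of order $O(\kappa+\log(1/\varepsilon))$ also *proves* optimality with probability $1-\varepsilon$, in time polynomial in its size (Theorem 4.3). The proof is never wrong, and it determines the stability region throughout the box $|c-c^*|\le|\Delta|$.
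3. For constant $\kappa$ and $\varepsilon$, the new optimum can be found in a table of constant order, without a proof, with probability $1-\varepsilon$ in time $n\,\mathrm{polylog}\,n$ (Theorem 5.1).
4. For $2\le\kappa\le n/4$, any data structure for arbitrary feasible regions needs $(n/\kappa)^{\Omega(\kappa)}$ bits, even to decide with probability $2/3$ whether $x^*$ remains optimal (Theorem 6.1).

Thus a change spread over all $n$ coefficients is no harder to prepare for than a change in $O(\kappa)$ of them. This is not a proximity result, since distinct feasible solutions may differ in a constant fraction of their variables.

Classical stability analysis is surveyed in [15], and its complexity is treated in [17]. Precomputed solutions for uncertain objectives are considered in [8]. Dual bounds for perturbed problems are extracted from branch-and-bound trees in [5,14]. For random costs, the isolation lemma [12] and its extensions [2,13] bound the gaps between the best few solutions. Ranking by value cannot give our results, because $2^{\Omega(\sqrt n)}$ solutions may lie within $\|\Delta\|_1$ of the optimum when $\kappa=1$.

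The closest recent work is by Friedlander [7], who bounds the stability radius under Gaussian noise. His results concern the survival of $x^*$, which is our case $t=1$, and for problems such as assignment they are sharper than ours in that case. Our subject is what replaces $x^*$. Chatterjee and Ray [4] show, in several models, that most optima obtained by resampling one input lie near a bounded number of solutions.

Several ingredients have precedents. Counting breakpoints by exposing all but one coefficient follows [1,3]. Fixing randomly drawn variables resembles the pinning argument of [11], and the penalized maximizer in Proposition 4.1 is Ekeland's device [6]. The main new step is to follow a single parametric path through nested subproblems. Its breakpoints are then ordered, which produces the factor $1/t!$.

Section 2 sets up the model. Section 3 shows that the table contains the new optimum. Sections 4 and 5 give the two algorithms, Section 6 proves the lower bound, and Section 7 discusses what remains open.

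## 2 The Table of Fixings

As in [9], consider

$$\max\{cx+h(y):(x,y)\in X,\ x\in\{0,1\}^n\}.\tag{$P(c)$}$$

Let $F\ne\emptyset$ be the set of feasible $x$, and assume that $\upsilon(x)=\max\{h(y):(x,y)\in X\}$ is attained for each $x\in F$. We identify a solution with its $x$ part and write $V(x)=c^*x+\upsilon(x)$. The data $X$ and $h$ are arbitrary and not random. All probability bounds are made under the following assumption.

**(D)** *For each $i$, the conditional distribution of $c_i^*$ given the other coefficients has a density bounded by $\phi_i$.*

This covers independent costs with bounded densities and all nondegenerate Gaussian vectors. It implies that distinct solutions almost surely have distinct values, which we assume whenever we estimate a probability. We state results for a fixed $\Delta$. Changes that are random and independent of $c^*$ are handled by conditioning.

Write $\kappa(\Delta)=\sum_i\phi_i|\Delta_i|$ and $J(x,x')=\{i:x_i\ne x_i'\}$. For $d\ge0$, put $d(I)=\sum_{i\in I}d_i$ and $d(x,x')=d(J(x,x'))$. The vector of coefficients outside an index set $S$ is denoted by $c^*_{-S}$.

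**Definition 2.1** *A* pin *$(i,b)$ is the constraint $x_i=b$. A* fixing *$\sigma$ is a set of pins with distinct indices, and $F_\sigma$ is the set of solutions that satisfy it. If $F_\sigma\neq\emptyset$, then $\sigma$ is* feasible*, $x^\sigma$ is the lexicographically first maximizer of $V$ over $F_\sigma$, and $V_\sigma=V(x^\sigma)$. The* table of order $s$ *stores these data for all $|\sigma|\le s$, and $L_s$ is the set of its solutions.*

We use $+$ for the union of fixings, and $x^*=x^\emptyset$. For $1\le s\le n$, the table takes at most $(2en/s)^s$ solves. In the absence of ties, $L_1$ is the list of [9].

A random object *ignores* $\sigma$ if it depends only on the coefficients that $\sigma$ does not pin. Differences of $V$ within $F_\sigma$ ignore $\sigma$. The next lemma lets us use this fact one coefficient at a time.

**Lemma 2.1** *Let $S=\{i_1,\dots,i_k\}$ consist of distinct indices, and let $\nu_1,\dots,\nu_k$ be finite measures on $\mathbb R$ determined by $c^*$. Suppose $\nu_l$ does not depend on $c^*_{i_1},\dots,c^*_{i_{l-1}}$, and $\mathbb E[\nu_l\mid c^*_{-i_l}]$ is at most $\phi_{i_l}$ times Lebesgue measure. Then, for every Borel set $\Omega\subseteq\mathbb R^k$,*

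$$\mathbb E\big[(\nu_1\otimes\cdots\otimes\nu_k)(\Omega)\mid c^*_{-S}\big]\le\operatorname{vol}(\Omega)\prod_{i\in S}\phi_i .$$

*Proof.* Only $\nu_1$ depends on $c^*_{i_1}$. Conditioning on $c^*_{-i_1}$ and using Fubini's theorem, we may replace $\nu_1$ by $\phi_{i_1}$ times Lebesgue measure. In the resulting expression only $\nu_2$ depends on $c^*_{i_2}$, and we continue in the same way. ■

## 3 Covering the New Optimum

Fix $\Delta$. We call $u$ *optimal in $F_\sigma$ at $\mu$* if it maximizes $V(x)+\mu\Delta x$ over $F_\sigma$. We let $\mu$ decrease from $1$ to $0$, so that the cost moves from the truth back to the estimate.

**Definition 3.1** *A* crossing *in $F_\sigma$ is a triple $(\mu,u,w)$ such that $\mu\in(0,1]$, both $u$ and $w$ are optimal in $F_\sigma$ at $\mu$, and $\Delta(u-w)>0$.*

At a crossing we have $V(w)>V(u)$. Suppose $u\neq x^\sigma$ is optimal in $F_\sigma$ at $\mu\in(0,1]$. The least parameter $\mu'\geq 0$ at which $u$ is optimal is then positive, and some $w$ overtakes $u$ there. We call $(\mu',u,w)$ the *next crossing*, choosing $w$ by a fixed rule if necessary.

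**Definition 3.2** *A* chain *of length $k$ consists of pins $(i_1,b_1),\dots,(i_k,b_k)$ with distinct indices and crossings $(\mu_l,u^l,w^l)$ in $F_{\sigma_{l-1}}$, where $\sigma_l$ is formed by the first $l$ pins, such that*

$$i_l\in J(u^l,w^l)\ \text{ for all } l,\qquad \mu_1\ge\cdots\ge\mu_k .$$

**Proposition 3.1** *For any sequence of $k$ pins with index set $S$, the chains having these pins satisfy*

$$\mathbb E\Big[\sum_{\text{chains}}\ \prod_{l=1}^k\frac1{\Delta(u^l-w^l)}\ \Big|\ c^*_{-S}\Big]\le\frac1{k!}\prod_{i\in S}\phi_i .$$

*Proof.* Let $\nu_l$ place mass $1/\Delta(u-w)$ at $\mu$ for each crossing $(\mu,u,w)$ in $F_{\sigma_{l-1}}$ with $i_l\in J(u,w)$. This measure ignores $\sigma_{l-1}$.

Put $i=i_l$, condition on $c^*_{-i}$, and split $F_{\sigma_{l-1}}$ into two sides according to $x_i$. Take $u,w$ on opposite sides with $\Delta(u-w)>0$. They tie at

$$\mu=\frac{V(w)-V(u)}{\Delta(u-w)},$$

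whose conditional density is at most $\phi_i\,\Delta(u-w)$. The tie is a crossing only if $\mu$ lies in the set $I(u,w)$ of parameters at which $u$ and $w$ are each optimal on their own side. This set does not depend on $c_i^*$. Hence the pair contributes to $\mathbb E[\nu_l\mid c^*_{-i}]$ at most $\phi_i$ times Lebesgue measure on $I(u,w)$.

Two solutions on the same side tie at no more than one parameter, so the sets $I(u,w)$ overlap in finitely many points. Thus $\nu_l$ satisfies the hypothesis of Lemma 2.1. Apply that lemma to $\Omega=\{1\ge\mu_1\ge\cdots\ge\mu_k\ge0\}$, which has volume $1/k!$. ■

**Theorem 3.2** *Assume (D), fix $\Delta$, and let $t\ge1$. The optimum of $P(c^*+\Delta)$ lies outside $L_{t-1}$ with probability at most $\kappa(\Delta)^t/t!$.*

*Proof.* Let $z$ be the optimum, which is almost surely unique, and suppose $z\notin L_{t-1}$. Start from $\sigma=\emptyset$ and $\mu=1$. While $|\sigma|<t$ we have $z\ne x^\sigma$, so there is a next crossing $(\mu',z,w)$. The set $I=\{i:\Delta_i(z_i-w_i)>0\}$ satisfies

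$$\sum_{i\in I}\frac{|\Delta_i|}{\Delta(z-w)}\ge1 .$$

For each $i\in I$, add the pin $(i,z_i)$ and continue from $\mu'$, where $z$ is still optimal. The resulting chains of length $t$ satisfy $\sum\prod_l|\Delta_{i_l}|/\Delta(u^l-w^l)\ge1$.

Every pin used has value $1$ if $\Delta_i>0$ and value $0$ otherwise, so the indices determine the pins. By Proposition 3.1, the sum over all chains with such pins has expectation at most $(\sum_i\phi_i|\Delta_i|)^t/t!$. Markov's inequality completes the proof. ■

**Example 1** Let $F=\{0,1\}^n$ and $h=0$, let $c^*$ be uniform on $[-1,0]^n$, and take $\Delta_i=\kappa/n$. The list $L_{t-1}$ consists of the vectors with fewer than $t$ ones. As $n\to\infty$, the number of ones in the new optimum becomes Poisson with mean $\kappa$. The limiting failure probability is at least $e^{-\kappa}\kappa^t/t!$, so Theorem 3.2 is sharp up to the factor $e^\kappa$.

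We next treat all costs in a box $B(d)=\{c:|c-c^*|\le d\}$ at once. For the rest of this section and in Section 4, $d\ge0$ is fixed and $\kappa=\kappa(d)$. For $G\subseteq F$, define

$$K_d(G)=\{z\in G: V(x)-V(z)\le d(x,z),\ \forall\,x\in G\}.$$

Any solution that is optimal over $G$ for some cost in $B(d)$ belongs to $K_d(G)$. Conversely, $z\in K_d(G)$ is optimal over $G$ for $c^*+\Delta^z$, where $\Delta^z_i=d_i(2z_i-1)$.

**Lemma 3.3** *For all nonrandom $G,G'\subseteq F$, we have $\mathbb E\big[|K_d(G)|\,|K_d(G')|\big]\le\prod_i(1+8\phi_id_i)\le e^{8\kappa}$.*

*Proof.* We use induction on the number of nonzero entries of $d$. If $d=0$, both sets have at most one element. Otherwise, obtain $d'$ from $d$ by setting some $d_j>0$ to zero, and let $G_b=\{x\in G:x_j=b\}$. Then

$$K_{d'}(G)\subseteq K_d(G)\subseteq K_{d'}(G_0)\cup K_{d'}(G_1).$$

The union on the right does not depend on $c_j^*$. Denote its size by $U$, and define $U'$ likewise for $G'$. A member $z$ of the union lies in $K_d(G)\setminus K_{d'}(G)$ only if

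$$0<\max_{x\in G_{1-z_j}}\{V(x)-V(z)-d'(x,z)\}\le d_j,$$

which confines $c_j^*$ to an interval of length $d_j$. Given $c^*_{-j}$, the expected value of $|K_d(G)|-|K_{d'}(G)|$ is therefore at most $\phi_jd_jU$.

The same holds for $G'$, so passing from $d'$ to $d$ raises the expected product by at most $2\phi_jd_j\,\mathbb E[UU']$. Expanding $UU'$ gives four products, to each of which the induction hypothesis applies. ■

Suppose $|\Delta|\le d$. The *weight* of a chain is $\prod_l d_{i_l}/d(u^l,w^l)$. Given random variables $f_\sigma\ge0$, let $W_k(\Delta,f)$ be the sum, over chains of length $k$, of the weight times $f_{\sigma_k}$.

**Proposition 3.4** *If each $f_\sigma$ ignores $\sigma$, then*

*i) $\displaystyle\mathbb E\,W_k(\Delta,f)\le\frac{(2\kappa)^k}{k!}\max_\sigma\mathbb Ef_\sigma$ for each fixed $\Delta$ with $|\Delta|\le d$;*

*ii) $\displaystyle\mathbb E\sum_{z\in K_d(F)}W_k(\Delta^z,f)\le e^{4\kappa}\frac{(4\kappa)^k}{k!}\max_\sigma(\mathbb Ef_\sigma^2)^{1/2}$.*

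*Proof.* Since $d(u,w)\ge\Delta(u-w)$, part (i) follows by summing Proposition 3.1 over pin sequences.

For (ii), fix a pin sequence with index set $S$. If $z\in K_d(F)$, then $z\in K_d(F_\alpha)$, where $\alpha$ pins $S$ to the values of $z$. The latter event depends only on $c^*_{-S}$. Applying Proposition 3.1 to each fixed $z\in F$, we find that the sequence contributes at most

$$\frac1{k!}\prod_{i\in S}\phi_id_i\ \sum_{\alpha}\mathbb E\big[f_{\sigma_k}|K_d(F_\alpha)|\big].$$

There are $2^k$ choices of $\alpha$. Use the Cauchy–Schwarz inequality and Lemma 3.3, and sum over pin sequences. ■

**Corollary 3.5** *The probability that $K_d(F)\not\subseteq L_{t-1}$ is at most $e^{4\kappa}(4\kappa)^t/t!$.*

*Proof.* If $z\in K_d(F)\setminus L_{t-1}$, the construction in Theorem 3.2 gives $W_t(\Delta^z,1)\ge1$. Apply part (ii). ■

## 4 The Certification Algorithm

The table is likely to contain the new optimum, but we still need to recognize when it does. Let $t\ge1$ and $L=L_{2t+1}$. We rule out a missing solution $z$ in two stages. First, a few pins consistent with $z$ lead to a subproblem whose optimum is close to $z$. Second, further pins consistent with $z$ would have to change that optimum repeatedly at little cost, and the table shows whether this is possible.

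The following definition expresses the second stage. Let $\Gamma$ be the set of integer powers of two that lie in $[d_j,2nd_j]$ for some $j$.

**Definition 4.1** *Let $\sigma$ be feasible, $|\sigma|\le t$ and $\delta\in\Gamma$. A feasible fixing $\tau\supseteq\sigma$ with $|\tau|\le|\sigma|+t+1$ is* $(\sigma,\delta)$-open *if*

*i) $V_\tau\ge V_\sigma-\delta$; and*

*ii) either $|\tau|=|\sigma|+t+1$, or the set $O(\tau)$ of unpinned indices $i$ for which $\tau+(i,1-x_i^\tau)$ is $(\sigma,\delta)$-open satisfies*

$$d(O(\tau))\ge\tfrac14\max\{\delta,\ d(x^\tau,x^\sigma)\}.$$

*The fixing $\sigma$ is* clear *if it is not $(\sigma,\delta)$-open for any $\delta\in\Gamma$.*

The first stage is also defined recursively.

**Definition 4.2** *A pair $(\sigma,u)$ with $|\sigma|\le t$ and $u\in L\cap F_\sigma$ is* safe *if*

*i) $u=x^\sigma$ and $\sigma$ is clear; or*

*ii) $|\sigma|<t$ and there is $w\in L\cap F_\sigma$ such that, for both $v=u$ and $v=w$,*

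$$d\big(\{i\in J(u,w):(\sigma+(i,v_i),v)\text{ is not safe}\}\big)<\tfrac12d(u,w).$$

**Algorithm 1** Box Certification

> **Require:** The table of order $2t+1$ and a vector $d\ge0$.
>
> 1. Determine the clear fixings, evaluating Definition 4.1 in decreasing order of $|\tau|$.
> 2. Determine the safe pairs in decreasing order of $|\sigma|$.
> 3. Accept if $(\emptyset,\bar x)$ is safe for every $\bar x\in K_{2d}(L)$.

If the table has $M$ entries, this takes $O(n^3M^3)$ arithmetic operations and lookups. Acceptance is conclusive for every $c^*$, random or not.

**Proposition 4.1** *If Algorithm 1 accepts, then $L$ contains an optimal solution of $P(c)$ for every $c\in B(d)$.*

*Proof.* Let $z$ be optimal for $P(c)$, so that $z\in K_d(F)$. Choose $\bar x\in L$ to maximize $V(x)-2d(x,z)$, and put $\rho=d(\bar x,z)$. The triangle inequality gives $\bar x\in K_{2d}(L)$, so $(\emptyset,\bar x)$ is safe.

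Suppose $(\sigma,u)$ is safe by rule (ii) and $z\in F_\sigma$. Let $v$ be whichever of $u,w$ is closer to $z$. Then $v$ agrees with $z$ on at least half of the weight of $J(u,w)$. Hence $(\sigma+(i,v_i),v)$ is safe for some $i$ with $v_i=z_i$. Repeating this step, we reach a clear $\sigma$ with

$$z\in F_\sigma,\qquad|\sigma|\le t,\qquad d(x^\sigma,z)\le\rho .$$

If $\rho=0$, then $x^\sigma$ and $z$ differ only where $c$ agrees with $c^*$. Since $V_\sigma\ge V(z)$, the solution $x^\sigma\in L$ is optimal for $P(c)$.

Suppose $\rho>0$, and let $\delta$ be the power of two with $\rho\le\delta<2\rho$. Considering the largest $d_j$ with $j\in J(\bar x,z)$ shows that $\delta\in\Gamma$. Let $\tau\supseteq\sigma$ be any fixing satisfied by $z$ with $|\tau|\le|\sigma|+t+1$. Then $V_\tau\ge V(z)\ge V_\sigma-\delta$. Moreover, $x^\tau\in L$, so

$$V(z)-2d(x^\tau,z)\le V_\tau-2d(x^\tau,z)\le V(\bar x)-2\rho\le V(z)-\rho .$$

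It follows that $d(x^\tau,z)\ge\rho/2>\delta/4$ and $d(x^\tau,x^\sigma)\le3d(x^\tau,z)$. Downward induction on $|\tau|$ now shows that every such $\tau$ is $(\sigma,\delta)$-open, since the induction hypothesis gives $O(\tau)\supseteq J(x^\tau,z)$. Taking $\tau=\sigma$ contradicts the fact that $\sigma$ is clear. ■

It remains to show that the algorithm usually accepts. A union bound over $\Gamma$ would introduce a dependence on $n$. We avoid it by tying $\delta$ to the distance between two actual solutions, using a covering process similar to that of [9].

**Lemma 4.2** *A given feasible fixing $\sigma$ with $|\sigma|\le t$ fails to be clear with probability at most $(1400\kappa/t)^t$.*

*Proof.* We may assume $t\ge1400\kappa$. Suppose $\sigma$ is $(\sigma,\delta)$-open. We perform a random walk on open fixings, in rounds, starting with $Q_0=\emptyset$.

Round $j$ starts at $\sigma$ and takes $t$ steps. A step from $\tau$ draws $i\in O(\tau)\setminus Q_{j-1}$ with probability proportional to $d_i$, and moves to $\tau+(i,1-x_i^\tau)$. The set $Q_j$ is the union of $Q_{j-1}$ and the sets $J(x^\tau,x^\sigma)$ for the $t$ fixings reached. If $d(Q_j)>\delta/8$, the round takes one extra step and the walk ends. Otherwise the next round begins.

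Since $d(Q_{j-1})\le\delta/8$, every step is possible, and it draws $i$ with probability at most $8d_i/\max\{\delta,d(x^\tau,x^\sigma)\}$. The solutions before and after a step differ at the index drawn, so the first $t$ indices of round $j$ belong to $Q_j$. All indices drawn are therefore distinct. The walk ends after some number $r$ of rounds and $m=rt+1$ steps.

Let $S$ be the set of indices drawn, and let $D$ be the largest distance $d(x^\tau,x^\sigma)$ among the $rt$ fixings that define $Q_r$. Then $\delta<8mD$. If $D>\delta$, this distance is attained in the last round, at a fixing from which a step is taken. Hence the outcome of the walk has probability at most

$$\min\{1,\delta/D\}\prod_{i\in S}\frac{8d_i}{\delta}.\tag{1}$$

Now fix $\delta$, $r$, a sequence of $m$ pins with index set $S$, and two fixings $\alpha,\alpha'$ of all of $S$. Let $\mathcal E$ be the event that the walk can produce this sequence, with $x^\sigma$ satisfying $\alpha$ and a solution attaining $D$ satisfying $\alpha'$. On $\mathcal E$, the distance $D$ equals $d(x^{\sigma+\alpha},x^{\sigma+\alpha'})$, which is a function of $c^*_{-S}$.

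**Claim 1** $\displaystyle\Pr[\mathcal E\mid c^*_{-S}]\le\frac{\delta^m}{(t!)^r}\prod_{i\in S}\phi_i$.

*Proof of claim.* Assume $\mathcal E\neq\emptyset$. For a step from $\tau$ with pin $(i,b)$, let $\tau^+$ be $\tau$ together with the pins of $\alpha$ on the indices of later rounds. Define

$$\gamma=V_{\tau^++(i,1-b)}-V_{\tau^++(i,b)} .$$

On $\mathcal E$, the solutions before and after this step agree with $x^\sigma$ on the indices of later rounds. Both fixings above are therefore feasible, and $\gamma=V_\tau-V_{\tau+(i,b)}$ on $\mathcal E$. Within each round these losses are nonnegative and sum to at most $\delta$. The vector of all $m$ values $\gamma$ thus lies in a fixed set of volume at most $\delta^m/(t!)^r$.

List the rounds in reverse order, keeping the order of the steps within each round. The indices that precede a step in this list are all pinned by its $\tau^+$, so its $\gamma$ does not depend on their coefficients. Also, $\gamma$ is $\pm c_i^*$ plus a function of the other coefficients. Apply Lemma 2.1 to the unit masses at the values $\gamma$. ■

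If $\sigma$ is not clear, then for some $\delta$ the probabilities of the outcomes of the walk sum to one. We may therefore bound the probability that $\sigma$ is not clear by multiplying (1) by the bound of Claim 1 and summing over all choices. The powers $\delta^m$ cancel. For fixed $D$, summing over powers of two gives

$$\sum_{\delta<8mD}\min\{1,\delta/D\}\le6+\log_2m\le4^m .$$

There are $4^m$ pairs $(\alpha,\alpha')$, and the sum of $\prod_{i\in S}8\phi_id_i$ over pin sequences is at most $(16\kappa)^m$. With $q=(256\kappa)^t/t!\le(700\kappa/t)^t\le1/2$, the total is at most

$$\sum_{r\ge1}\frac{(256\kappa)^{rt+1}}{(t!)^r}\le512\kappa q\le2^tq\le(1400\kappa/t)^t. \qquad\blacksquare$$

**Theorem 4.3** *There is an absolute constant $A$ such that, under (D), for every fixed $d\ge0$ and $t\ge1$, Algorithm 1 accepts with probability at least $1-(A\kappa(d)/t)^{t/2}$. Whenever it accepts, $L_{2t+1}$ contains an optimal solution for every cost in $B(d)$.*

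*Proof.* The second statement is Proposition 4.1. For the first, we may assume $\theta=1444\kappa/t\le1$. Call a feasible $\sigma$ with $|\sigma|\le t$ *bad* if it is not clear or if

$$K_{2d}(F_\sigma)\not\subseteq\{x^\tau:\tau\supseteq\sigma,\ |\tau|<|\sigma|+t\}.$$

The indicator $f_\sigma$ of this event ignores $\sigma$. By Lemma 4.2, and Corollary 3.5 applied to $F_\sigma$ and $2d$,

$$\mathbb Ef_\sigma\le(1400\kappa/t)^t+e^{8\kappa}(8\kappa)^t/t!\le\theta^t .$$

Suppose the algorithm does not accept and $\emptyset$ is not bad. Take $\bar x\in K_{2d}(L)$ with $(\emptyset,\bar x)$ unsafe. Any maximizer of $V(x)-2d(x,\bar x)$ over $F$ lies in $K_{2d}(F)\subseteq L$, so the maximum is at most $V(\bar x)$. Thus $\bar x\in K_{2d}(F)$, and $\bar x$ is optimal at $\mu=1$ for $\Delta=2\Delta^{\bar x}$.

We grow chains for this $\Delta$, starting from $(\emptyset,\bar x)$. Let $(\sigma,u)$ be unsafe, with $u$ optimal in $F_\sigma$ at $\mu$. Stop if $|\sigma|=t$ or $\sigma$ is bad. Otherwise $\sigma$ is clear, so $u\ne x^\sigma$ and there is a next crossing $(\mu',u,w)$. Here $w\in K_{2d}(F_\sigma)\subseteq L$.

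Since rule (ii) of Definition 4.2 fails, there is $v\in\{u,w\}$ such that $(\sigma+(i,v_i),v)$ is unsafe for indices $i$ carrying at least half of the weight of $J(u,w)$. We continue from each of these pairs. This is possible for either choice of $v$, because both $u$ and $w$ are optimal at $\mu'$.

Each step retains at least half of the weight. The chains at which we stop therefore give

$$2^tW_t(2\Delta^{\bar x},1)+\sum_{k=1}^{t-1}2^kW_k(2\Delta^{\bar x},f)\ge1,$$

where we use that $d$ and $2d$ define the same chain weights. By Proposition 3.4(ii) for $2d$, the probability of not accepting is at most

$$\theta^t+e^{8\kappa}\frac{(16\kappa)^t}{t!}+e^{24\kappa}\theta^{t/2}\le3(2\theta)^{t/2}\le(18\theta)^{t/2}. \qquad\blacksquare$$

Only the box has to be independent of $c^*$. The true cost inside it may be chosen after seeing $c^*$, for instance with every change directed against $x^*$.

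The theorem also closes the gap between inner and outer approximations. Let $C$ be the stability region of $x^*$, and put

$$C^+=\{c:cx+\upsilon(x)\le cx^*+\upsilon(x^*),\ \forall\,x\in L_{2t+1}\}.$$

Let $C^-$ be the union of the polyhedra $C^+\cap B(d)$ over all accepted $d$.

**Corollary 4.4** *We always have $C^-\subseteq C\subseteq C^+$. Under (D), for each fixed $d$, the three sets coincide on $B(d)$ with probability at least $1-(A\kappa(d)/t)^{t/2}$.*

*Proof.* The inclusion $C\subseteq C^+$ is immediate. On an accepted box, $x^*$ is optimal exactly when no member of $L_{2t+1}$ is better. ■

## 5 The Search Algorithm

If no certificate is required, only a small part of the table needs to be read. Let $d=|\Delta|$. For a feasible fixing $\sigma$, define the tolerances

$$g_i^\sigma=|V_{\sigma+(i,1)}-V_{\sigma+(i,0)}|,$$

with $g_i^\sigma=\infty$ if $x_i$ is constant on $F_\sigma$. Put $Z_\sigma=\sum_id_i/(d_i+g_i^\sigma)$, where terms with $d_i=0$ are zero. The search favors variables whose change in cost is large relative to their tolerance.

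**Algorithm 2** Tolerance Sampling (one trial)

> **Require:** The table of order $t$, a change $\Delta$, and an integer $R$.
>
> 1. Set $I\leftarrow\emptyset$.
> 2. Repeat $R$ times: choose uniformly a fixing $\sigma$ with indices in $I$ and $|\sigma|<t$. If it is feasible and $Z_\sigma>0$, draw $i$ with probability proportional to $d_i/(d_i+g_i^\sigma)$ and add it to $I$.
> 3. Among the solutions $x^\sigma$ with indices in $I$ and $|\sigma|<t$, return the best for $c^*+\Delta$.

**Theorem 5.1** *Assume (D). Let $\kappa>0$ and $\varepsilon\in(0,1)$ be constants, let $t$ satisfy $(2\kappa)^t/t!\le\varepsilon/16$, and put $R=\lceil16e^{2\kappa}/\varepsilon\rceil$. For every fixed $\Delta$ with $\kappa(\Delta)\le\kappa$, the best result of $O(\log^Rn)$ independent trials is optimal for $P(c^*+\Delta)$ with probability at least $1-\varepsilon$. The total number of arithmetic operations and lookups is $O(n\log^Rn)$. The implied constants depend only on $\kappa$ and $\varepsilon$.*

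*Proof.* A trial takes $O(3^Rn)$ operations. To bound its chance of success, we build a random tree from the new optimum $z$ and show that a trial can reproduce the tree's random choices without knowing $z$.

A node is a triple $(\sigma,u,\mu)$ with $u$ optimal in $F_\sigma$ at $\mu$. The root is $(\emptyset,z,1)$, and a node with $u=x^\sigma$ is a leaf. Any other node $\beta$ has a next crossing $(\mu',u,w)$. Write $J_\beta=J(u,w)$, and call $D_\beta=d(u,w)>0$ its *scale*. Its children are as follows.

- It always has the *skip child* $(\sigma,w,\mu')$.
- It is *active* if $D_\beta$ exceeds the scale of every ancestor at which the path to $\beta$ takes the skip child. In that case it draws $i_\beta\in J_\beta$, choosing $i$ with probability $d_i/D_\beta$, and also has the *pin child* $(\sigma+(i_\beta,u_{i_\beta}),u,\mu')$.

Each skip increases $V(u)$ and each pin increases $|\sigma|$, so the tree is finite. Set $Z=R(1+2\kappa\ln(n+1))$ and $\Lambda=16\cdot4^R/\varepsilon$. Call the tree *good* if

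(a) it has at most $R$ internal nodes;

(b) every node has $|\sigma|<t$;

(c) every node has $Z_\sigma\le Z$;

(d) $i_\beta\notin J_{\beta'}$ whenever $\beta$ is active, $\beta'$ is internal and $D_\beta\ge\Lambda D_{\beta'}$.

**Claim 2** *The tree is good with probability at least $1-\varepsilon/4$.*

*Proof of claim.* Take an internal node $\beta$ with $|\sigma|=k-1$. Its pinned ancestors, its own crossing and a pin $(i,u_i)$ with $i\in J_\beta$ form a chain, and this chain determines the node. Given $c^*$, the node appears with probability at most the product of the first $k-1$ factors of the weight. The last factor sums to one over $i$. The expected number of such nodes is therefore at most $\mathbb EW_k(\Delta,1)\le(2\kappa)^k/k!$. Hence (a) and (b) each fail with probability at most $\varepsilon/16$.

A finite tolerance $g_i^\sigma$ has density at most $2\phi_i$. Splitting at $g_i^\sigma=nd_i$ gives

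$$\mathbb E\frac{d_i}{d_i+g_i^\sigma}\le\frac1n+2\phi_id_i\ln(n+1),$$

so $\mathbb EZ_\sigma\le Z/R$. Since $Z_\sigma$ ignores $\sigma$, Proposition 3.4(i) bounds the expected sum of $Z_\sigma$ over the fixings in the tree by $e^{2\kappa}Z/R$. Thus (c) fails with probability at most $\varepsilon/16$.

Under (a), the internal nodes occupy fewer than $2^R$ possible positions in a binary tree. Fix two positions $\beta,\beta'$. If $\beta'$ is in the subtree of the pin child of $\beta$, then $i_\beta$ is pinned there and cannot lie in $J_{\beta'}$. Otherwise neither $J_\beta$ nor $J_{\beta'}$ depends on the draw at $\beta$, and the pair violates (d) with probability at most $1/\Lambda$. The total over all pairs is at most $\varepsilon/16$. ■

**Claim 3** *In a good tree, for each active node $\beta$ there is a fixing $\sigma$ in the tree, with all its indices drawn at nodes of scale greater than $D_\beta$, such that $g^\sigma_{i_\beta}\le R\Lambda^RD_\beta$.*

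*Proof of claim.* Fewer than $R$ scales exceed $D_\beta$. So there is $s\in\{D_\beta,\Lambda D_\beta,\dots,\Lambda^{R-1}D_\beta\}$ such that no scale lies in $(s,\Lambda s]$. Call an internal node *small* if its scale is at most $s$. Let $Q$ be the union of the sets $J_{\beta'}$ over small nodes, so that $d(Q)\le Rs$.

Descend from the root, skipping at small nodes and pinning at the others, which are active. Let $\sigma$ be the fixing of the leaf reached. Along this path $u$ agrees with $z$ outside $Q$, and by (d) no pin has its index in $Q$. Hence $d(x^\sigma,z)\le d(Q)$, and $F_\sigma$ contains every solution that agrees with $z$ outside $Q$.

The node $\beta$ and all its skipped ancestors are small. The two solutions of its crossing therefore lie in $F_\sigma$. Both have value at least $V(z)$, and one of them differs from $x^\sigma$ at $i_\beta$. Since $z\in K_d(F)$,

$$g^\sigma_{i_\beta}\le V_\sigma-V(z)\le d(x^\sigma,z)\le Rs. \qquad\blacksquare$$

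Now fix $c^*$ and a good tree $\omega$. Its probability is $p(\omega)=\prod_\beta d_{i_\beta}/D_\beta$, with the product over active nodes. List its draws in nonincreasing order of scale.

If a trial has reproduced the list up to $\beta$, it selects the fixing of Claim 3 with probability at least $3^{-R}$. Using (c) and $d_{i_\beta}\le D_\beta$, it draws $i_\beta$ next with probability at least $d_{i_\beta}/(HD_\beta)$, where $H=2R(3\Lambda)^RZ$. So the trial begins with the whole list with probability at least $p(\omega)H^{-R}$. It then returns $z$, because following pin children from the root leads to a leaf with $x^\sigma=z$.

A tree is determined by its draws in breadth-first order, so at most $k!$ trees share a sorted list of length $k$. One trial therefore matches at most $(R+1)!$ trees, and it succeeds with probability at least

$$\frac{\Pr[\text{the tree is good}\mid c^*]}{(R+1)!\,H^R}.$$

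By Claim 2 and Markov's inequality, the numerator is at least $1/2$ with probability at least $1-\varepsilon/2$. Thus $\lceil2(R+1)!\,H^R\ln(2/\varepsilon)\rceil=O(\log^Rn)$ trials suffice. ■

## 6 A Lower Bound

For constant failure probability and $2\le\kappa\le n/4$, the tables above have $(n/\kappa)^{O(\kappa)}$ entries. No other method of preprocessing can improve the order of this exponent. The proof is a reduction from the standard indexing problem [10].

**Theorem 6.1** *Let $1\le k\le n/4$ be an integer, let $h=0$, and let $c^*$ be uniform on $[-2,-1]^n$, so that $\phi_i=1$. Suppose a possibly randomized scheme maps $(F,c^*)$ to $m$ bits and later decides, from these bits, $c^*$ and $\Delta$, whether $x^*$ is optimal for $P(c^*+\Delta)$. If it is correct with probability at least $2/3$ for every $F$ and every fixed $\Delta$ with $\kappa(\Delta)\le2k$, then*

$$m\ge\frac1{13}\Big(\frac n{4k}\Big)^{k/2}.$$

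*Proof.* Let $\mathcal A$ be a maximal family of $k$-subsets of $\{1,\dots,n\}$ whose pairwise intersections have size at most $k/2$. A random $k$-set meets a given one in more than $k/2$ elements with probability at most $2^k(k/n)^{k/2}$. By maximality, $|\mathcal A|\ge(n/4k)^{k/2}$.

Choose a uniformly random subfamily $\mathcal B\subseteq\mathcal A$, and let $F=\{0\}\cup\{\mathbf 1_S:S\in\mathcal B\}$. Then $x^*=0$. For $S\in\mathcal A$, take $\Delta=2\cdot\mathbf 1_S$. Under $c^*+\Delta$, the vector $\mathbf 1_S$ almost surely has positive value, while every other member of $\mathcal A$ has value at most zero. So $x^*$ remains optimal exactly when $S\notin\mathcal B$.

The stored bits thus recover each of $|\mathcal A|$ independent fair bits with probability at least $2/3$. By Fano's inequality, $m\ge(1-H_2(1/3))|\mathcal A|\ge|\mathcal A|/13$, where $H_2$ is the binary entropy. ■

Both assumptions of our model are needed. Taking $k=\lfloor n/8\rfloor$ and scaling all costs down shows that, without a density bound, arbitrarily small changes can require $2^{\Omega(n)}$ bits. If instead $\Delta$ may depend freely on $c^*$, consider Example 1. With high probability, the $\lfloor\sqrt n\rfloor$ smallest values $|c_i^*|$ sum to less than one. Any subset of these variables can then be switched on by a change with $\kappa(\Delta)\le1$, so a complete list has $2^{\Omega(\sqrt n)}$ members.

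## 7 Conclusions and Further Research

Under the density assumption, and for changes that do not depend on the estimate, fixing $O(1+\kappa)$ variables at a time turns the method of [9] into an exact one with any constant confidence. It supplies both the new optimum and a proof of optimality, and its size is optimal up to the constant in the exponent. The table is polynomial when the total change is comparable to the noise in a bounded number of coefficients. The constants in Sections 4 and 5 are large, and we make no claim about the practical speed of those algorithms.

Three questions remain. We do not know whether certification is also possible in near-linear time. The lower bound uses feasible regions with no short description, and a matching computational bound for compact formulations would be of interest. Finally, $\kappa$ takes no account of the feasible region. For problems such as assignment with Gaussian costs, the results of [7] suggest that a smaller parameter may suffice.
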